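# Mean-field recall of long Hebbian sequences can reverse the tutor's changes of tempo

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent network with Hebbian plasticity can learn a sequence from a tutor signal. If the tutor is steady, the recall tempo is proportional to the tutor's tempo. We ask what is recalled when the tutor changes tempo. We answer this for the nonlinear mean-field equations of Farrell and Pehlevan, in the limit of long sequences with a smoothly varying tutor. We assume sufficiently strong weights and a positive-pairs condition on the kernel. The condition allows depression, and it covers their double-sided exponential kernel over the twofold range of their variable-tempo simulation. We prove that the recall tempo, averaged over many patterns, is the steady-tutor value plus a correction that depends on the whole preceding sequence. The correction does not vanish as the change becomes more gradual, and it can outweigh the change itself. For their kernel, and for every nonnegative kernel in our class, a tutor that slows linearly by a small fraction is recalled as speeding up, and vice versa. A steep change between two steady sections produces a pause or a skip proportional to the length of the first section. Within our class, recall is faithful if and only if the tutor's amplitude is inversely proportional to the square root of the pattern duration.

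Hebbian learning | sequences | tempo | spike-timing-dependent plasticity

**Significance.** Learned movements have fast and slow passages. One might expect a network that stores every steady tempo to store any sufficiently gradual change of tempo too. We show that this fails in a standard mean-field model. Longer patterns are stored more strongly, and their extra strength pulls the recalled activity toward them. We calculate the distortion and identify the tutor signals that remove it.

---

In temporally asymmetric Hebbian models, a tutor drives a network through a list of patterns, and plasticity links each pattern to its neighbors in time. A cue then recalls the list. Farrell and Pehlevan (1) derived the tempo of this recall for a general plasticity kernel and a steady tutor. As in their work, *tempo* means time per pattern, so a larger tempo is slower.

They also simulated a tutor with slow and fast sections. They argued that each section should be recalled at its own steady tempo, apart from disturbances near the boundaries. One of the disturbances they saw was unexpected: recall slowed down just before the fast section.

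Can such disturbances be removed by changing the tempo gradually? We show that they cannot. All patterns share one gain, so they compete, and a pattern that was shown for longer has an advantage. Meanwhile, the recalled packet of activity spreads as it travels. Spreading a change of tempo over $P$ patterns makes the advantage per pattern of order $1/P$, but it gives the packet a variance of order $P$. The drift is the product of the two, and it stays of order one. We turn this observation into a limit theorem for the peak times.

## Results

**Sequence Model Definition.** Let $T$ and $R$ be positive $C^2$ functions on $[0,1]$. The tutor presents $P$ patterns on consecutive intervals $I_1,\dots,I_P$. Pattern $\mu$ has duration $T(\mu/P)$ and amplitude $R(\mu/P)$. Ref. 1 has $R\equiv1$. A measurable Hebbian kernel $w$ produces the coefficients

$$A_{\mu\nu}=R(\mu/P)\,R(\nu/P)\int_{I_\mu}ds\int_{I_\nu}dt\;w(s-t).\tag{1}$$

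For independent Gaussian patterns and infinitely many neurons, the overlaps obey the mean-field equations (1, 2)

$$\dot q=-q+g(t)Aq,\qquad g(t)=G\big(\|Aq\|_2^2+\rho^2\big),\qquad q(0)=e_1.\tag{2}$$

Here $\rho$ is the noise strength. We use only that $G$ is positive and $C^1$ on $[0,\infty)$ and tends to zero at infinity. We make no assumption that $g(t)$ converges.

Let $M_0=\int w(r)\,dr$ and $M_1=\int r\,w(r)\,dr$ be positive, and put $\kappa=M_0/M_1$. Freezing the tutor at position $y\in[0,1]$ gives the coefficients and generating function

$$a_k(y)=R(y)^2\int w(r)\,\big(T(y)-|r-kT(y)|\big)_+\,dr,\qquad H(y,p)=\sum_{k\in\mathbb Z}a_k(y)e^{kp}.$$

The triangular weights reproduce constant and linear functions, so

$$E(y):=H(y,0)=M_0R(y)^2T(y),\qquad H_p(y,0)=M_1R(y)^2.$$

We call $E(y)$ the *strength* with which position $y$ is stored. The steady-tutor tempo of ref. 1 is $H/H_p=\kappa T$, evaluated at $p=0$.

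**Related Works.** The tempo formulas of ref. 1 concern steady tutors, and ref. 3 controls recall speed through external input. Variable durations have been stored in other architectures (4, 5). Hopfield and Brody noted, in a different model, that long or intense events claim too many synapses (6).

The closest mathematics lies outside neuroscience. A drift equal to variance times growth gradient appears in the Hamilton–Jacobi theory of selection and mutation (7, 8), including its discrete version (9). It also appears for non-Hermitian wave packets (10). We borrow that picture. However, the convergence theory for selection and mutation rests on comparison principles, which fail when the kernel has a depression lobe. Our proof instead combines exponential weights, in the manner of Davies (11), with an approximate conservation law built by Wiener–Hopf factorization (12). It allows signed coefficients and locates the peak of each individual overlap.

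**Admissible Tutors.** Let $J\subset(0,\infty)$ be a compact interval containing the range of $E$ in its interior. Suppose there is a continuous function $p(y,\lambda)$ on $[0,1]\times J$ with

$$H(y,p(y,\lambda))=\lambda,\qquad p(y,E(y))=0.$$

Put $b_k=a_k(y)e^{kp(y,\lambda)}$. We call the tutor *admissible* for $w$ if, for some such $J$ and $p$, the following hold for all $y$ and $\lambda$.

- **Decay:** $|w(r)|\,e^{rp(y,\lambda)/T(y)}\le Ce^{-\delta|r|}$ for all $r$, with fixed $C,\delta>0$.
- **Forward propagation:** $\sum_k kb_k>0$.
- **Positive pairs:** $b_k+b_{-k}\ge0$ for $k\ge1$, strictly for $k=1$.
- **Sufficient strength:** $G(\rho^2)\min E>1$.

The third condition is a weighted form of the positive-pairs assumption of ref. 1. The fourth can always be met by scaling up $w$. The first three imply

$$p_\lambda=1/H_p>0,\qquad p_{\lambda\lambda}=-H_{pp}/H_p^3<0.$$

**Proposition 1.** *The first three conditions hold in each of the following cases.*

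*(a) The durations lie in a fixed compact range, $\max E/\min E$ is close enough to 1, and $w$ is of one of two types:*

- *nonnegative, exponentially decaying, and positive on some interval $(0,r_0)$;*
- *double-sided exponential, equal to $m_2e^{-r/\tau_2}$ for $r\ge0$ and $-m_1e^{r/\tau_1}$ for $r<0$, with $\tau_1<\tau_2$ and $0\le m_1\le m_2$.*

*(b) The kernel is nonnegative, bounded, supported in some $[0,r_1]$ and positive near $0^+$, and $\min E>\max a_0$.*

*(c) The kernel is that of figure 7 of ref. 1 ($m_1=m_2=2$, $\tau_1=1/4$, $\tau_2=1$), $R\equiv1$, and $T$ takes values in $[0.3,0.6]$.*

Theorem 1 below is proved in *SI Appendix* 1. The other results are proved in *SI Appendix* 2.

**General Tempo Law.** Define

$$\Phi(y,\lambda)=\int_0^yp(z,\lambda)\,dz,\qquad \Sigma(x)=\Phi_\lambda(x,E(x)),\qquad \Theta(x)=E(x)\Sigma(x)-\Phi(x,E(x)).$$

Differentiation gives $\Theta'=E\Sigma'=d$, where

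$$\boxed{\,d(x)=\kappa T(x)-\frac{E'(x)}{E(x)}\,V(x),\qquad V(x)=E(x)^2\int_0^x\frac{H_{pp}}{H_p^3}\big(y,p(y,E(x))\big)\,dy.\,}\tag{3}$$

Note that $V(x)>0$ for $x>0$. For a steady tutor, $PV(x)$ is the squared temporal width of the overlap in the Gaussian approximation of ref. 1.

Positions with the same value of $\Sigma$ compete to be recalled.

- A position $x\in(0,1)$ is *played* if $d(x)>0$, $\Sigma(x)<\Sigma(1)$, and $\Theta(y)<\Theta(x)$ for every other $y$ with $\Sigma(y)=\Sigma(x)$.
- A position $x$ is *skipped* if $\Sigma(x)>\Sigma(1)$, or if $\Theta(y)>\Theta(x)$ for some $y$ with $\Sigma(y)=\Sigma(x)$.

The first pass through the sequence has scaled duration $t_{\rm end}=\max\{\Theta(y):\Sigma(y)=\Sigma(1)\}$. If $d>0$ throughout, every $x\in(0,1)$ is played and $t_{\rm end}=\Theta(1)$.

**Theorem 1.** *Let the tutor be admissible and fix $0<t_*<t_{\rm end}$. Let $t_\mu$ be any time at which $q_\mu$ attains its maximum over $[0,Pt_*]$. There are constants $C,c>0$ such that the following hold as $P\to\infty$.*

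*(a) Uniformly for $\mu/P$ in a fixed compact set of played positions with $\Theta<t_*$,*

$$t_\mu=P\,\Theta(\mu/P)+O\big(\sqrt{P\log P}\big),\qquad q_\mu(t_\mu)\ge P^{-C}.$$

*(b) Uniformly for $\mu/P$ in a fixed compact set of skipped positions, $|q_\mu(t)|\le e^{-cP}$ on $[0,Pt_*]$.*

In particular, at a played position $x$ with $\Theta(x)<t_*$,

$$\frac{t_{\mu+n}-t_\mu}{n}\to d(x)\qquad\text{when }\mu/P\to x\text{ and }\sqrt{P\log P}\ll n\ll P.$$

Thus Eq. 3 is the recall tempo. Its first term is the local rule suggested in ref. 1. Its second term has the same order of magnitude and depends on everything that came before $x$.

**One Forward Term.** A solvable case gives an independent check. Let $R\equiv1$, let $T$ be linear, and let $w\ge0$ be supported in $[0,\min T]$. Then $A$ is bidiagonal, with $A_{\mu+1,\mu}=M_1$ and $A_{\mu\mu}=M_0T(\mu/P)-M_1$. Eq. 3 becomes

$$d(x)=\frac{\kappa T(x)}{1+\kappa\,(T(x)-T(0))}.\tag{4}$$

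On the other hand, direct substitution shows that, at any $P$,

$$(e^{sA}e_1)_\mu=e^{A_{11}s}\frac{z(s)^{\mu-1}}{(\mu-1)!},\qquad z'=M_1+\frac{M_0T'}{P}z,\quad z(0)=0.$$

When this Poisson profile is centered at $z=Px$, it moves at speed $M_1+M_0(T(x)-T(0))$ and grows at rate $E(x)+O(1/P)$. The ratio of growth rate to speed is Eq. 4.

For example, let $w$ be constant on $[0,T(0)]$ and let the tutor slow by 25%. The local rule predicts that the tempo rises from $2$ to $5/2$. In fact it falls from $2$ to $5/3$.

The example also shows why some restriction on the tutor is needed. If $T'<0$, the center never passes the position where $E(x)=a_0(0)$. This is exactly where the condition in Proposition 1(b) fails.

**Reversal of Gradual Changes.** For a steady tutor of duration $T_0$, define

$$\gamma=\frac{\left(\sum_k a_k\right)\left(\sum_k k^2a_k\right)}{\left(\sum_k ka_k\right)^2}.$$

This is $\beta/\alpha^2$ in the notation of ref. 1, where $\beta$ only shifts the peak times by a constant. Here it decides the direction of the response.

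**Corollary 1.** *Let $R\equiv1$ and consider admissible tutors.*

*(a) If $\|T-T_0\|_{C^1}=\varepsilon$ is small, then*

$$d(x)=\kappa\big[T(x)-\gamma\,x\,T'(x)\big]+O(\varepsilon^2).$$

*(b) If $T$ is linear with $T(0)=T_0$, then $d(x)$ depends only on $T_0$ and $T(x)$, and not on the slope. If $\gamma>1$ and $|T(1)-T_0|$ is small and nonzero, then every $x\in(0,1)$ is played, and $d$ is strictly monotone in the direction opposite to $T$.*

*(c) We have $\gamma>1$ for every nonnegative kernel. For the kernel of Proposition 1(c), $\gamma>1.29$ throughout $0.3\le T_0\le0.6$.*

*(d) If $w\ge0$ and $T$ is concave with $T'<0$, then $d(x)>\kappa T(0)$ for all $x>0$.*

Part (d) has no smallness assumption beyond admissibility. The tutor speeds up throughout, yet recall is everywhere slower than its opening tempo.

**Pauses and Skips.** Let $R\equiv1$. Suppose $T=T_1$ on $[0,x_1]$ and $T=T_2$ on $[x_1+\varepsilon,1]$, with a monotone $C^2$ transition between them. Write $E_i=M_0T_i$ and $p_1(\lambda)=p(0,\lambda)$. Admissibility does not depend on $\varepsilon$. We take $P\to\infty$ first and then let $\varepsilon$ be small.

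**Corollary 2.** *Suppose these tutors are admissible.*

*(a) If $T_2<T_1$, every $x\in(0,1)$ is played, and crossing the transition takes scaled time*

$$\Theta(x_1+\varepsilon)-\Theta(x_1)=x_1\int_{E_2}^{E_1}\lambda\,|p_1''(\lambda)|\,d\lambda+O(\varepsilon).$$

*For $w\ge0$, the leading term exceeds $\kappa x_1(T_1-T_2)$.*

*(b) If $T_2>T_1$, put*

$$x_-=x_1M_1\frac{p_1(E_2)}{E_2-E_1},\qquad x_+=x_-+x_1\big(1-M_1p_1'(E_2)\big).$$

*Then $x_-<x_1<x_+$, and each fixed $x\in(x_-,x_+)\cap(0,1)$ is skipped once $\varepsilon$ is small enough.*

The disturbance at a boundary therefore grows in proportion to the $Px_1$ patterns before it. The pause in (a) has the same sign as the slowdown seen in figure 7 of ref. 1.

**Restoring the Tutor's Timing.** Call recall *faithful* if every $x\in(0,1)$ is played and $d$ is a constant multiple of $T$.

**Corollary 3.** *For an admissible tutor, recall is faithful if and only if $R^2T$ is constant. In that case $d=\kappa T$.*

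When $R\equiv1$, only steady tutors are recalled faithfully. When $R\propto T^{-1/2}$, the strength $E$ is constant. Proposition 1(a) then shows that either type of kernel, if strong enough, faithfully stores every positive $C^2$ tempo profile, however large its variation.

## Discussion

**Findings Relevant to Neuroscience.** The duration of a pattern sets both its local tempo and its strength. With a steady tutor, the shared gain cancels the strength, so only the first role is visible. With a changing tutor, one gain cannot cancel all the strengths at once.

Choosing another admissible kernel does not remove the problem, because $V>0$. A circuit that stores variable timing in this way must give every pattern the same product of duration and squared amplitude. Equivalently, it must scale down plasticity during long patterns. Eq. 3 also predicts the converse effect: a tutor with steady timing and rising amplitude is recalled faster than $\kappa T$.

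**Limitations and Future Work.** The theorem describes the first pass through the sequence and the tempo averaged over many patterns. It does not resolve individual differences $t_\mu-t_{\mu-1}$. Transitions may be steep but must be smooth, so the comparison with the jumps simulated in ref. 1 is qualitative. Kernels that violate the positive-pairs condition are not covered. We report no simulations.

The number of neurons $N$ is taken to infinity before $P$. *SI Appendix* 2 transfers the theorem to noiseless networks with $N\ge e^{CP}$. The effect involves exponentially small tails of the packet, so crosstalk may change the law for long sequences in smaller networks. We leave that regime open.

**Summary.** For admissible tutors, the mean-field recall tempo of a long sequence is the local tempo minus the accumulated spread times the logarithmic gradient of strength. This law accounts for reversals and pauses, and competition between positions accounts for skips. Equalizing the strength removes all three.

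---

# Supporting Information

## SI Appendix 1

This appendix proves Theorem 1. Positive constants $C,c,\delta$ may change from line to line. They do not depend on $P$, on $\lambda$, or on the pattern indices. We shrink $J=[\lambda_-,\lambda_+]$, if necessary, so that $G(\rho^2)\lambda_->1$.

Put $u(s)=e^{sA}e_1$ and $S(t)=\int_0^tg$. Eq. 2 gives the exact relation

$$q(t)=e^{-t}u(S(t)).\tag{A.1}$$

We first estimate $u$ and then determine $S$. For $\lambda\in J$, define

$$D=\operatorname{diag}\big(e^{P\Phi(\nu/P,\lambda)}\big),\qquad \tilde A=DAD^{-1},\qquad v(s)=e^{-\lambda s}Du(s).$$

Then $v'=(\tilde A-\lambda)v$ and $v(0)=v_1(0)e_1$, with $c\le v_1(0)\le C$. Also define

$$U(\sigma,y)=\min_{\lambda\in J}\big[\lambda\sigma-\Phi(y,\lambda)\big],\qquad \Lambda(\sigma)=\max_{0\le y\le1}U(\sigma,y).$$

Both functions are continuous, and the difference quotients of $\Lambda$ lie in $J$.

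### Upper bounds

**Lemma 1.** *There are functions $b_k^{(1)}(y)$, depending on $\lambda$, such that for $1\le\nu,\nu+k\le P$ and $y=\nu/P$,*

$$\tilde A_{\nu+k,\nu}=b_k(y)+P^{-1}b_k^{(1)}(y)+O\big(P^{-2}e^{-\delta|k|}\big).$$

*The functions $b_k$ and $b_k^{(1)}$, and their Lipschitz constants in $y$, are $O(e^{-\delta|k|})$.*

*Proof.* The integral of $w(s-t)$ over a rectangle is an alternating sum of four values of a second antiderivative of $w$. It is therefore $C^{1,1}$ in the endpoints. Suppose the endpoints are within $O(1)$ of those of $[kT,(k+1)T]\times[0,T]$. By the decay condition, the integral and its first two derivatives are bounded by

$$C\sup_{|r-kT|\le C}|w(r)|\le Ce^{-kp-\delta|k|}.$$

Hence $H$ is $C^{1,1}$ in $y$ and analytic in $p$ near the graph of $p(y,\lambda)$. By the implicit function theorem, $p$ is $C^{1,1}$ in $y$ and smooth in $\lambda$.

For $|k|\le\sqrt P$, the interval $I_{\nu+k}$ starts later than $I_\nu$ by

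$$kT+\frac{k(k-1)}{2P}T'+O(|k|^3P^{-2}).$$

The logarithm of the weight ratio is

$$P\big[\Phi(y+k/P,\lambda)-\Phi(y,\lambda)\big]=kp+\frac{k^2}{2P}p_y+O(|k|^3P^{-2}).$$

Taylor expansion of Eq. 1 now gives the claim. The coefficient $b_k^{(1)}$ involves only first derivatives of $T$, $R$, $p$ and the rectangle integral, so it is Lipschitz. Powers of $k$ are absorbed by decreasing $\delta$.

For any $k$, and $r=s-t$ with $s\in I_{\nu+k}$ and $t\in I_\nu$, the logarithm of the weight ratio is $\theta r+O(1)$. Here $\theta$ is a weighted average of values of $p/T$. The decay condition is preserved under such averaging, so $|\tilde A_{\nu+k,\nu}|\le Ce^{-\delta|k|}$. For $|k|>\sqrt P$, every term in the lemma is therefore within the error after decreasing $\delta$. ∎

**Lemma 2.** *For $0\le s=P\sigma\le P\Sigma(1)$,*

$$\|v(s)\|_2\le C,\qquad |u_\nu(s)|\le Ce^{PU(\sigma,\nu/P)}.\tag{A.2}$$

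*If $\lambda$ is in the range of $E$, then also*

$$|v_\nu(s)|\le C\exp\!\Big(-cP\big[\sigma-\Phi_\lambda(\nu/P,\lambda)\big]^2\Big).\tag{A.3}$$

*Proof.* In $v\cdot\tilde Av$, the coefficient of $v_\nu v_{\nu+k}$ for $k\ge1$ is $b_k+b_{-k}+O(e^{-\delta k}/P)$. This holds whether we evaluate at $\nu/P$ or at $(\nu+k)/P$. Since $b_k+b_{-k}\ge0$, we may use $v_\nu v_{\nu+k}\le(v_\nu^2+v_{\nu+k}^2)/2$ and add the nonnegative terms missing at the two ends. This gives

$$v\cdot\tilde Av\le\sum_\nu v_\nu^2\sum_kb_k(\nu/P)+\frac CP\|v\|_2^2=\Big(\lambda+\frac CP\Big)\|v\|_2^2.$$

Thus $\|v(s)\|_2\le C$. Undoing the weight and minimizing over $\lambda$ proves Eq. A.2.

Applying the same bound with $\lambda+\theta$ in place of $\lambda$ gives

$$|v_\nu(s)|\le C\exp\big(P\theta[\sigma-\Phi_\lambda(\nu/P,\lambda)]+CP\theta^2\big).$$

Take $\theta=-c[\sigma-\Phi_\lambda]$, with $c$ small enough that $\lambda+\theta\in J$. This proves Eq. A.3. ∎

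**Lemma 3.** *For $0\le\sigma\le\Sigma(1)$ and $x\in[0,1]$,*

$$\Lambda(\sigma)-U(\sigma,x)\ge c\,(\sigma-\Sigma(x))^2.\tag{A.4}$$

*Moreover, $U(\Sigma(x),x)=\Theta(x)$ and $\Lambda(\sigma)=\max\{\Theta(y):\Sigma(y)=\sigma\}$.*

*Proof.* For $y>0$, the function $\lambda\mapsto\lambda\sigma-\Phi(y,\lambda)$ is strictly convex with bounded second derivative. Its slope at $E(y)$ is $\sigma-\Sigma(y)$. This proves $U(\Sigma(y),y)=\Theta(y)$, which is trivial at $y=0$.

Let $\lambda^*$ be the unique minimizer in $J$. Since $E(y)$ stays away from the ends of $J$, the difference $E(y)-\lambda^*$ has the sign of $\sigma-\Sigma(y)$ and magnitude at least $c|\sigma-\Sigma(y)|$. The derivative $U_y=-p(y,\lambda^*)$ has the same two properties, because $p(y,E(y))=0$ and $p_\lambda\ge c$.

Let $K$ be a Lipschitz constant for $\Sigma$. Move uphill from $x$ by the distance $|\sigma-\Sigma(x)|/(2K)$. The move stays in $[0,1]$ because $\Sigma(0)\le\sigma\le\Sigma(1)$. Along it, $|\sigma-\Sigma(y)|\ge|\sigma-\Sigma(x)|/2$, which gives Eq. A.4. In particular, every maximizer of $U(\sigma,\cdot)$ satisfies $\Sigma(y)=\sigma$. The formula for $\Lambda$ follows. ∎

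### An approximate conservation law

With signed coefficients, cancellation could make $u$ much smaller than its upper bound. The next lemma rules this out.

**Lemma 4.** *Fix $\eta>0$. For large $P$, $\lambda\in J$, and $\eta P\le\mu\le(1-\eta)P$, there is $\ell\in\mathbb R^P$ with*

$$\ell_1\ge c,\qquad|\ell_\nu|\le C\min\{1,e^{-\delta(\nu-\mu)}\},\qquad\big\|(\tilde A-\lambda)^\top\ell+e_\mu\big\|_1\le C/P.$$

*Proof.* For a bounded sequence $h$ on $\mathbb Z$, define

$$(\mathcal L_yh)_n=\sum_kb_k(y)(h_{n+k}-h_n),\qquad f_y(z)=\frac{\sum_kb_k(y)(z^k-1)}{z-1}.$$

Suppose the increments $j_n=h_{n+1}-h_n$ decay exponentially, and write $\hat j(z)=\sum_nj_nz^{-n}$. Then $\mathcal L_yh$ has transform $f_y\hat j$.

At $z=1$ we have $f_y(1)=\sum_kkb_k>0$. At any other point of the unit circle, the numerator and denominator of $f_y$ both have negative real part. For the numerator this is the positive-pairs condition. Hence $f_y$ avoids $(-\infty,0]$ on the circle.

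By compactness, the principal logarithm $\log f_y=\sum_k\varphi_kz^k$ is bounded and analytic on a fixed annulus, uniformly in $y$ and $\lambda$. Its coefficients are real. Factor $f_y=f_y^-f_y^+$, where $f_y^-=\exp\sum_{k<0}\varphi_kz^k$.

We use two boundary layers.

*Entrance layer.* Let $h^{\rm in}$ vanish for $n\le0$ and have increments with transform $f_0^-(1)/f_0^-(z)$. This transform contains only nonpositive powers of $z$ and equals 1 at $z=1$. Thus $h_1^{\rm in}=f_0^-(1)\ge c$, and $h_n^{\rm in}\to1$ exponentially as $n\to\infty$. The transform of $\mathcal L_0h^{\rm in}$ is $f_0^-(1)f_0^+(z)$, which contains only nonnegative powers. Therefore $(\mathcal L_0h^{\rm in})_n=0$ for $n\ge1$.

*Exit layer.* Put $x=\mu/P$. Let $h^{\rm out}$ tend to 1 at $-\infty$ and have increments with transform $-f_x(1)/f_x(z)$. It tends to 0 at $+\infty$, and both limits are approached exponentially. Also $(\mathcal L_xh^{\rm out})_n=-f_x(1)\,\delta_{n0}$.

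Next let $\chi$ solve

$$\chi'(y)\sum_kkb_k(y)+\chi(y)\sum_kb_k^{(1)}(y)=0,\qquad\chi(x)=1/f_x(1).$$

Then $c\le\chi\le C$, and $\chi'$ is Lipschitz. Set

$$\psi_\nu=h_\nu^{\rm in}+h_{\nu-\mu}^{\rm out}-1,\qquad\ell_\nu=\chi(\nu/P)\,\psi_\nu.$$

The first two claims follow from the properties of the layers.

For the third, note that $\psi_\nu=O(e^{-cP})$ when $\nu\le0$ or $\nu>P$. Lemma 1 and the equation for $\chi$ therefore give, with $y=\nu/P$,

$$\big((\tilde A-\lambda)^\top\ell\big)_\nu=\chi(y)(\mathcal L_y\psi)_\nu+\frac1P\sum_k\big(kb_k\chi'+b_k^{(1)}\chi\big)(y)\,(\psi_{\nu+k}-\psi_\nu)+O(P^{-2}).$$

Since $\sum_\nu|\psi_{\nu+k}-\psi_\nu|\le C|k|$, the last two terms have $\ell^1$ norm $O(1/P)$.

In the first term, replace $\mathcal L_y$ by $\mathcal L_0$ on the entrance layer and by $\mathcal L_x$ on the exit layer. The errors are $O(P^{-1}\nu e^{-\delta\nu})$ and $O(P^{-1}|\nu-\mu|e^{-\delta|\nu-\mu|})$, which also sum to $O(1/P)$. What remains is $-\delta_{\nu\mu}$. ∎

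Let $\lambda$ be in the range of $E$. Eq. A.3 gives $\int_0^{P\Sigma(1)}|v_\nu|\,ds\le C\sqrt P$ for every $\nu$. Differentiating $\ell\cdot v$ and using Lemma 4, we obtain

$$\ell\cdot v(s)+\int_0^sv_\mu(s')\,ds'=\ell_1v_1(0)+O(P^{-1/2})\ge c,\qquad0\le s\le P\Sigma(1).\tag{A.5}$$

### The gain

Choose $\sigma_*<\Sigma(1)$ with $\Lambda(\sigma_*)>t_*$. This is possible because $\Lambda(\Sigma(1))=t_{\rm end}$.

**Lemma 5.** *For $0\le\sigma\le\sigma_*$,*

$$P^{-C}\le e^{-P\Lambda(\sigma)}\|Au(P\sigma)\|_2\le P^C.$$

*Proof.* The upper bound follows from Eq. A.2 and $\|A\|\le C$.

For the lower bound, let $x$ maximize $U(\sigma,\cdot)$ and put $\lambda=E(x)$. Since $\Sigma(x)=\sigma\le\sigma_*$, we have $x\le1-2\eta$ for a fixed small $\eta>0$. Apply Lemma 4 with $\mu=\lfloor(1-\eta)P\rfloor$.

We have $\Phi_\lambda(y,\lambda)-\sigma=\int_x^yp_\lambda$ and $p_\lambda\ge c$. Eq. A.3 thus shows that $v_\mu(s)$ is exponentially small in $P$ for $s\le P\sigma$, and that

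$$|v_\nu(P\sigma)|\le Ce^{-c(\nu-Px)^2/P}.$$

Eq. A.5 now gives $\ell\cdot v(P\sigma)\ge c$. Hence, at $s=P\sigma$,

$$\ell\cdot\tilde Av=\lambda\,\ell\cdot v-v_\mu+O(1/P)\ge c.$$

For a large fixed $K$, the entries of $\tilde Av$ with $|\nu-Px|>K\sqrt{P\log P}$ are $O(P^{-2})$. Some entry within this distance therefore has magnitude at least $c/P$.

At that entry, $P\Phi(\nu/P,\lambda)=P\Phi(x,\lambda)+O(\log P)$, because $\Phi_y(x,\lambda)=0$. Undoing the weight gives $|(Au)_\nu|\ge P^{-C}e^{P\Theta(x)}$. Finally, $\Theta(x)=\Lambda(\sigma)$. ∎

**Lemma 6.** *For $0\le t\le Pt_*$, we have $S(t)<P\sigma_*$ and*

$$t=P\Lambda(S(t)/P)+O(\log P).\tag{A.6}$$

*Proof.* Put $Z(t)=P\Lambda(S(t)/P)-t$, so that $Z(0)=0$. Almost everywhere,

$$\lambda_-g-1\le\dot Z\le\lambda_+g-1.$$

While $S\le P\sigma_*$, Eq. A.1 and Lemma 5 give $P^{-C}e^Z\le\|Aq\|_2\le P^Ce^Z$.

If $Z>(C+1)\log P$, then $\|Aq\|_2\ge P$. For large $P$ this forces $g<1/\lambda_+$, so $\dot Z<0$. If $Z<-(C+1)\log P$, then $\|Aq\|_2\le1/P$. This forces $g>1/\lambda_-$, so $\dot Z>0$.

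Thus $|Z|\le(C+1)\log P$ as long as $S\le P\sigma_*$. Since $\Lambda(\sigma_*)>t_*$, the function $S$ cannot reach $P\sigma_*$ by time $Pt_*$. ∎

### Proof of Theorem 1

Write $x=\mu/P$ and $\sigma=S(t)/P$. Eqs. A.1, A.2 and A.6 give

$$|q_\mu(t)|\le P^C\exp\big(-P[\Lambda(\sigma)-U(\sigma,x)]\big).\tag{A.7}$$

*Part (b).* By Lemma 3, the bracket vanishes only if $\sigma=\Sigma(x)$ and $\Theta(x)=\Lambda(\sigma)$. For a skipped position, this happens at no $\sigma\in[0,\Sigma(1)]$. Compactness gives a positive lower bound on the bracket, which proves (b).

*Part (a).* A played position $x$ is the unique maximizer of $U(\Sigma(x),\cdot)$, and $\Sigma'(x)>0$. For nearby $\sigma$, the maximizers are close to $x$ and satisfy $\Sigma(y)=\sigma$. Hence locally $\Lambda=\Theta\circ\Sigma^{-1}$, and $\Lambda'=E\circ\Sigma^{-1}$ is Lipschitz. A finite cover makes this uniform over the given compact set. On that set, $\Theta(x)\le t_*-c$ and $\Sigma(x)\le\sigma_*-c$.

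Apply Eq. A.5 with this $\mu$, with $\lambda=E(x)$, and with $s=P\sigma_*$. The term $\ell\cdot v(s)$ is exponentially small. Indeed, for a small fixed $c'>0$, Eq. A.3 controls $v_\nu(s)$ when $\nu\le\mu+c'P$, and Lemma 4 controls $\ell_\nu$ for larger $\nu$.

Therefore $\int_0^sv_\mu\ge c$, and $v_\mu(P\sigma_0)\ge c/P$ for some $\sigma_0\le\sigma_*$. Eq. A.3 forces $|\sigma_0-\Sigma(x)|\le C\sqrt{\log P/P}$. Undoing the weight gives

$$u_\mu(P\sigma_0)\ge\frac cP\exp\Big(P\big[\Theta(x)+E(x)(\sigma_0-\Sigma(x))\big]\Big)\ge P^{-C}e^{P\Lambda(\sigma_0)}.$$

The last step holds because the bracket is the tangent line to $\Lambda$ at $\Sigma(x)$.

By Eq. A.6, $S$ reaches $P\sigma_0$ before time $Pt_*$, and at that moment $q_\mu\ge P^{-C}$. Hence $q_\mu(t_\mu)\ge P^{-C}$. Combining this with Eqs. A.7 and A.4 gives

$$|S(t_\mu)/P-\Sigma(x)|\le C\sqrt{\log P/P}.$$

Since $\Lambda$ is Lipschitz and $\Lambda(\Sigma(x))=\Theta(x)$, Eq. A.6 yields $t_\mu=P\Theta(x)+O(\sqrt{P\log P})$. ∎

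## SI Appendix 2

### Proof of Proposition 1

(a) The ratio $H(y,p)/E(y)$ depends only on $T(y)$ and $p$. At $p=0$ it equals 1 and has positive derivative. The implicit function theorem gives $p(y,\lambda)$, and $p$ is uniformly small when $\max E/\min E$ is near 1 and $J$ is chosen tightly. Decay and forward propagation follow.

For nonnegative kernels, positive pairs holds because all $a_k\ge0$ and $a_1>0$. For exponential kernels and $k\ge1$,

$$a_k=R^2m_2\tau_2^2(1-e^{-T/\tau_2})^2e^{-(k-1)T/\tau_2},\qquad a_{-k}=-R^2m_1\tau_1^2(1-e^{-T/\tau_1})^2e^{-(k-1)T/\tau_1}.$$

The function $\tau(1-e^{-T/\tau})$ increases with $\tau$, so $|a_{-1}|<a_1$. For small $|p|$ it follows that

$$\frac{|b_{-k}|}{b_k}=\frac{|a_{-1}|}{a_1}\,e^{-2p}\,e^{-(k-1)(2p+T/\tau_1-T/\tau_2)}<1.\tag{A.8}$$

(b) Here $H(y,\cdot)$ is a polynomial in $e^p$ with nonnegative coefficients and $a_1>0$. It increases from $a_0(y)$ to infinity. Any $J$ above $\max a_0$ that contains the range of $E$ in its interior works.

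(c) We have $M_0=3/2$, so $E\in[0.45,0.9]$. Take $J=[0.4,1]$. Since $ka_k>0$ for $k\ne0$, the function $H(y,\cdot)$ increases from $-\infty$ to $\infty$ on $(-4T,T)$. This gives $p$, decay, and forward propagation.

In $H(y,-T)-H(y,0)$, the terms with $k>0$ sum to $-2\tanh(T/2)$, and those with $k<0$ are negative. Thus

$$H(y,-T)\le\tfrac32T-2\tanh(T/2)<0.32,$$

and so $p>-T$ on $J$. Eq. A.8 then bounds $|b_{-k}|/b_k$ by $\big[(e^T+1+e^{-T}+e^{-2T})/4\big]^2$. The sum in parentheses is convex in $T$, equals 4 at $T=0$, and is below 3.7 at $T=0.6$. The bound is therefore less than 1. ∎

### Proofs of the corollaries

When $R\equiv1$, we have $E=M_0T$ and $H_p(y,0)=M_1$. The function $p(y,\cdot)$ is the branch of the inverse of $H(y,\cdot)$ through zero, so it depends on $y$ only through $T(y)$. Write $Q(T,\lambda)=H_{pp}/H_p^3$ on this branch. It is Lipschitz, and smooth in $\lambda$.

*Corollary 1.* We have $M_0^2T_0\,Q(T_0,M_0T_0)=\kappa\gamma$. Hence $V(x)=\kappa\gamma T_0x+O(\varepsilon)$, and Eq. 3 gives (a).

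For linear $T$, a change of variable in Eq. 3 gives

$$d=\kappa T-M_0^2\,T\int_{T_0}^TQ(\tilde T,M_0T)\,d\tilde T,\qquad T=T(x).$$

The slope has disappeared. The right side is $C^1$ in $T$. At $T_0$ it has value $\kappa T_0>0$ and derivative $\kappa(1-\gamma)$. This proves (b).

If $w\ge0$, all $a_k$ are nonnegative and at least two are positive. The Cauchy–Schwarz inequality gives $HH_{pp}>H_p^2$, so $\gamma>1$. For the kernel of Proposition 1(c), summing the series gives

$$\gamma=\frac{\tfrac32T_0\big[2\coth(T_0/2)-\tfrac18\coth(2T_0)\big]}{(17/8)^2}>\frac{\tfrac32(4-0.09)}{(17/8)^2}>1.29.$$

This proves (c).

For $w\ge0$ and $\lambda\le M_0T$, we have $p\le0$ and therefore $H_p\le M_1$. Hence

$$\lambda\,Q(T,\lambda)>1/H_p\ge1/M_1.\tag{A.9}$$

If $T$ decreases, this gives $V(x)>\kappa xT(x)$ for $x>0$. Eq. 3 and concavity then give $d(x)>\kappa\big(T(x)-xT'(x)\big)\ge\kappa T(0)$, which is (d). ∎

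*Corollary 2.* On the first section, $\Sigma=x/M_1$ and $\Theta=E_1\Sigma$. On the second,

$$\Sigma=x_1p_1'(E_2)+\frac{x-x_1}{M_1}+O(\varepsilon),\qquad\Theta=E_2\Sigma-x_1p_1(E_2)+O(\varepsilon).$$

In case (a), $E'\le0$, so $d>0$ and every interior position is played. The increase of $\Theta$ across the transition is

$$x_1\big[\lambda p_1'(\lambda)-p_1(\lambda)\big]_{E_1}^{E_2}+O(\varepsilon).$$

Since $(\lambda p_1'-p_1)'=\lambda p_1''<0$, this is the stated integral. Eq. A.9 gives its lower bound for $w\ge0$.

In case (b), the two limiting lines for $\Theta$ as a function of $\Sigma$ cross at $\sigma_1=x_1p_1(E_2)/(E_2-E_1)$. Strict concavity of $p_1$ gives

$$x_1p_1'(E_2)<\sigma_1<x_1/M_1,$$

which is $x_-<x_1<x_+$.

If $x\in(x_-,x_1]$, then $\Sigma(x)>\sigma_1$. For small $\varepsilon$, either $\Sigma(x)>\Sigma(1)$, or a position in the second section has the same $\Sigma$ and a larger $\Theta$. If $x\in(x_1,x_+)$, then $\Sigma(x)<\sigma_1$ for small $\varepsilon$, and a position in the first section has the same $\Sigma$ and a larger $\Theta$. In both cases $x$ is skipped. ∎

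*Corollary 3.* Suppose $d$ is a constant multiple of $T$. Since $V(0)=0$, the constant is $\kappa$. Since $V(x)>0$ for $x>0$, Eq. 3 forces $E'=0$. Conversely, $E'=0$ gives $d=\kappa T>0$, so every interior position is played. ∎

### Finite networks

Let $\rho=0$, and let $\Xi$ be the $N\times P$ matrix of independent standard Gaussian patterns. Consider the network of ref. 1,

$$\dot r=-r+\phi(\Xi A\Xi^\top r/N),\qquad r(0)=\Xi e_1,$$

where $\phi$ is their bounded, Lipschitz sigmoid. Its overlaps satisfy

$$\dot q^N=-q^N+F_N(Aq^N),\qquad F_N(h)=\Xi^\top\phi(\Xi h)/N.$$

For deterministic $h$, the vector $F_N(h)$ has mean $G(\|h\|_2^2)h$ and total variance at most $CP/N$. Also $\mathbb E\|q^N(0)-e_1\|_2^2=(P+1)/N$. For $N\ge P$, we have $\|\Xi\|^2\le9N$ with probability tending to one, and then $F_N$ has a bounded Lipschitz constant.

Apply the variance bound along the deterministic solution of Eq. 2. Markov's and Grönwall's inequalities give

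$$\sup_{t\le Pt_*}\|q^N(t)-q(t)\|_2\le e^{CP}N^{-1/2}$$

with probability tending to one. For $N\ge e^{C'P}$ with $C'$ large, this error is at most $e^{-P}$. The lower bound on the peak height and the estimates drawn from Eq. A.7 are unaffected by such an error. Theorem 1 therefore holds for $q^N$ with probability tending to one. ∎
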